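# Nonlinear Keys and Worst-Case Key Rates for Secure Aggregation over Regular Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In topological secure aggregation (TSA), each user of a network must learn the sum of its neighbors' inputs, and nothing more, from one round of broadcasts. Zhang et al. showed that on a $d$-regular graph the communication, individual key and source key rates are at least $(1,1,d)$, and attained this point with linear schemes on rings, prisms and complete graphs. We show that linear schemes can be suboptimal by the largest possible margin. For every $\varepsilon>0$ there is a regular graph, of large degree $d$, on which all linear schemes, over any field and with any block length, need source key rate at least $d+1-\varepsilon$. On the same graph, over fields of large enough characteristic, a perfectly secure nonlinear scheme with a nonuniform source key achieves $(1,1+\varepsilon,d+\varepsilon)$. A strict gap already occurs for eight users over $\mathbb F_3$. We also prove that, over every field, the largest optimal source key rate of a $d$-regular graph is $d+1-1/d+O(1/d^2)$.

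## I. Introduction

Secure aggregation allows the participants in federated learning to add their model updates without disclosing them [1]. Its information-theoretic theory asks how much communication and secret randomness perfect security requires. The answer is known for a star network with a server [2] and for a fully connected network [3]. Linear schemes are optimal in both cases.

Zhang et al. [4] introduced TSA, in which the network is a graph and every user wants its own neighborhood sum. For $d$-regular graphs they proved the lower bounds $(1,1,d)$ on the three rates. They met these bounds on rings, prisms and complete graphs, with linear keys taken from the kernel of a diagonally modulated adjacency matrix. They left open which regular graphs, if any, need more. A later paper [5] treats rings with pairwise keys. We know of no published lower bound above $(1,1,d)$ in the model of [4], and of no published nonlinear TSA scheme that beats the linear ones.

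This work determines how much the linear approach can lose, and how much a regular graph can cost beyond $(1,1,d)$. For the source key, both quantities have supremum exactly one symbol per input symbol. We also find the second-order term of the worst-case cost.

Linear codes are known to be insufficient in network coding [6] and index coding [7]. Sun [8] separated additive from $\mathbb F_q$-linear codes in a distributed computation problem; our separation holds against additive schemes too. Our nonlinear keys use an effect known from the arithmetic Kakeya problem [9], [10]: a linear form with large coefficients can have much more entropy than forms with small coefficients. Tao [11] quantifies this effect. The matching converse for linear schemes is a dimension count in the spirit of the polynomial method [12]. The source key is shortened by the small-sample-space argument of Koller and Megiddo [13].

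*Notation.* $[n]=\{1,\dots,n\}$ and $X_{\mathcal A}=(X_i)_{i\in\mathcal A}$. The indicator vector of $\mathcal A$ is $\mathbf 1_{\mathcal A}$, and $\mathbf e_k=\mathbf 1_{\{k\}}$. We identify $\mathbb F_q^L\otimes\mathbb F_q^K$ with the $L\times K$ matrices, and $\perp$ refers to the entrywise inner product. For a subspace $P\subseteq\mathbb F_q^K$, $\widehat P=\mathbb F_q^L\otimes P$ is the space of matrices whose rows lie in $P$.

## II. Problem Formulation

We use the model of [4]. The $K$ users are the vertices of a connected $d$-regular graph with $d\ge2$. User $k$ has neighbor set $\mathcal N_k$, and $\mathcal N[k]=\mathcal N_k\cup\{k\}$. The inputs $W_k\in\mathbb F_q^L$ are independent and uniform.

A dealer draws a source key $Z_\Sigma$ of $L_{Z_\Sigma}$ symbols, independently of the inputs. Its distribution is part of the design. User $k$ receives a key $Z_k$ of $L_Z$ symbols, which is a function of $Z_\Sigma$.

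**Communication protocol.** User $k$ sends all its neighbors one message $X_k$ of $L_X$ symbols, which is a function of $(W_k,Z_k)$.

**Goal.** With $\Sigma_k=\sum_{i\in\mathcal N_k}W_i$, we require
$$H(\Sigma_k\mid X_{\mathcal N_k},W_k,Z_k)=0,\qquad k\in[K].\tag{1}$$

**Security model.** We require
$$I(X_{\mathcal N_k};W_{\mathcal N_k}\mid \Sigma_k,W_k,Z_k)=0,\qquad k\in[K].\tag{2}$$
Equivalently, the law of the *view* $(Z_k,X_{\mathcal N_k})$ depends on the inputs only through $\Sigma_k$.

The rates are $(R_X,R_Z,R_{Z_\Sigma})=(L_X,L_Z,L_{Z_\Sigma})/L$, and $\mathcal R^*$ is the closure of the set of achievable triples. By [4, Sec. VI], every scheme satisfies
$$R_X\ge1,\qquad R_Z\ge1,\qquad R_{Z_\Sigma}\ge d.\tag{3}$$

A scheme is *linear* if $Z_\Sigma$ is uniform and all key maps and message maps are $\mathbb F_q$-linear. All lengths are arbitrary, so this class contains the scalar framework of [4]. A scheme over an extension of $\mathbb F_q$ is also a scheme over $\mathbb F_q$ with the same rates, and it remains linear if it was linear. We may therefore enlarge the field in achievability proofs.

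## III. Main Results

**Theorem 1.** *For every integer $s\ge2$ there is a connected regular graph $\mathcal G_s$, of degree $d=2^{O(s^2\log s)}$, with the following properties.*

*(a) Over every finite field of characteristic $p\ge2^s$,*
$$(1,\;1+\varepsilon_s,\;d+\varepsilon_s)\in\mathcal R^*,\qquad \varepsilon_s=\frac{4\log_2(3s)}{s}.$$

*(b) Over every finite field, every linear scheme has $R_{Z_\Sigma}\ge d+1-2^{-s}$. If it has $R_X=1$, then also $R_Z\ge2-2^{-s}$.*

**Theorem 2.** *Fix any finite field.*

*(a) On every connected $d$-regular graph with $d\ge2$, a linear scheme achieves*
$$\Big(1,\;2-\frac1{d+1},\;d+1-\frac1{d+1}\Big).$$

*(b) For $d\ge4$, let $\mathcal J_d$ be the complement of the disjoint union of a triangle and a $d$-cycle. This graph is connected and $d$-regular, and every scheme on it, linear or not, satisfies*
$$R_{Z_\Sigma}\ge d+1-\frac1{d-3},\qquad R_Z\ge2-\frac{2R_X-1}{d-3}.$$

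Parts (a) are proved in Section V and parts (b) in Section VI. We note three consequences.

1) *The cost of linearity.* By (3) and Theorem 2(a), restricting to linear schemes raises the optimal source key rate by less than $1$. By Theorem 1, the supremum of this loss over regular graphs and fields equals $1$. In the same way, at $R_X=1$ the supremum of the multiplicative loss in individual key rate equals $2$. Theorem 1(b) also covers $\mathbb F_p$-linear schemes over $\mathbb F_q$, since it holds over $\mathbb F_p$.

2) *The worst regular graph.* For every $d\ge5$, some $d$-regular graph does not achieve $(1,1,d)$. The supremum of the optimal source key rate over $d$-regular graphs lies between $d+1-\frac1{d-3}$ and $d+1-\frac1{d+1}$. It therefore equals $d+1-1/d+O(1/d^2)$.

3) *Uniform randomness.* The source key in Theorem 1(a) is in general nonuniform, but it is charged for its full length. Suppose the dealer may use only uniform symbols. For any $\eta>0$, it can spend about $\eta L$ extra symbols to sample the key within total variation distance $q^{-\eta L}$, without enlarging the support. Recovery stays exact, and views for inputs with equal sums are within distance $2q^{-\eta L}$. This relaxation does not help linear schemes, because their views are uniform on cosets of a subspace and so have identical or disjointly supported laws.

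## IV. Motivating Example

**Example 1 (Eight users).** Split eight users into pairs $\mathcal V_1,\dots,\mathcal V_4$, and join any two users in different pairs. This graph has $d=6$. Take $q=3$ and $L=1$.

**Secret key design.** Let $(\theta_1,\dots,\theta_4)$ be uniform over the six arrangements of $(1,1,-1,-1)$. Independently, let $N_0,\dots,N_4$ be i.i.d. uniform in $\mathbb F_3$. The two users of $\mathcal V_j$ receive the masks
$$N_j\qquad\text{and}\qquad N_0-\theta_j-N_j.$$
A user $k\in\mathcal V_j$ with mask $S_k$ stores $Z_k=(S_k,\theta_j)$.

**Message design.** User $k$ sends $X_k=W_k+S_k$.

**Proof of recovery.** The masks of $\mathcal V_i$ add up to $\sigma_i=N_0-\theta_i$. Hence the masks of the neighbors of $k\in\mathcal V_j$ add up to $3N_0-\sum_{i\ne j}\theta_i=\theta_j$, which user $k$ subtracts.

**Proof of security.** By symmetry take $k\in\mathcal V_4$. Because of $N_4$, the mask $S_k$ is independent of $(\theta_{[4]},N_0,\dots,N_3)$. Given $\theta_4$, the three possible triples $(\theta_1,\theta_2,\theta_3)$ have distinct values of $\theta_1-\theta_2$. So $(\sigma_1,\sigma_2,\sigma_3)$ is uniform over nine triples, and these are all the triples with sum $\theta_4$. Together with $N_1,N_2,N_3$, this makes the six neighboring masks uniform subject to their sum, given $Z_k$. Thus (2) holds.

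Each individual key takes $6$ values, and the source key is uniform on $2\cdot3^6$ values. Repeating the scheme on long inputs gives
$$(1,\;1+\log_32,\;6+\log_32)\in\mathcal R^*.$$
Sections V-B and VI-A show that the best linear source key rate on this graph is exactly $20/3$, over every field. Since $6+\log_32<6.631<20/3$, linear schemes are suboptimal. ◊

## V. Achievable Schemes

### A. The Masking Framework

Let $\mathbf S$ be a random $L\times K$ matrix with columns $S_1,\dots,S_K$, and put $T_k=\sum_{i\in\mathcal N_k}S_i$. Define
$$P_k=\operatorname{span}\{\mathbf e_k,\mathbf 1_{\mathcal N_k}\},\qquad 
\Gamma_k=\Big\{\gamma_{\mathcal N[k]}:\ \gamma_k=0,\ \sum_{i\in\mathcal N_k}\gamma_i=0\Big\}.$$
Among the arrays indexed by $\mathcal N[k]$, the space $\Gamma_k$ is the orthogonal complement of $\widehat P_k$. Call $\mathbf S$ *admissible* if, for each $k$, the law of $S_{\mathcal N[k]}$ is invariant under translation by $\Gamma_k$.

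For a subspace $U$ of $L\times K$ matrices, let $U_k$ consist of the members of $U$ whose columns outside $\mathcal N[k]$ vanish. Call $U$ *$\delta$-feasible* if
$$U_k\subseteq\widehat P_k\quad\text{and}\quad\dim U_k\ge\delta L,\qquad k\in[K].\tag{4}$$

**Lemma 1.** *(i) If $\mathbf S$ is admissible and each $(S_k,T_k)$ takes at most $q^{(1+\varepsilon)L}$ values, then $(1,1+\varepsilon,d+\varepsilon)\in\mathcal R^*$.*

*(ii) If a $\delta$-feasible subspace exists, then some linear scheme has rates at most $(1,2-\delta,d+1-\delta)$.*

*Proof.* Let $Z_k$ encode $(S_k,T_k)$, and let $X_k=W_k+S_k$. User $k$ decodes by subtracting $T_k$ from the sum of the received messages. A change of $W_{\mathcal N_k}$ that preserves $\Sigma_k$ affects the view exactly as a translation of $S_{\mathcal N[k]}$ by an element of $\Gamma_k$ does. Admissibility therefore gives (2). These facts depend only on the $K$ marginal laws of the $S_{\mathcal N[k]}$, and we use this to shorten the source key.

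(i) Stack $\nu$ independent copies of $\mathbf S$, so that the input length is $\nu L$. Each marginal then has at most $q^{(d+\varepsilon)\nu L}$ support points. Consider all laws on the support of the stacked matrix that have these $K$ marginals. They form a nonempty polytope, defined by nonnegativity and at most $Kq^{(d+\varepsilon)\nu L}$ linear equations. A vertex of this polytope has at most that many nonzero entries.

Draw the masks from such a vertex, and let $Z_\Sigma$ be the index of the outcome. Then
$$L_{Z_\Sigma}\le(d+\varepsilon)\nu L+\log_qK+1,\qquad L_Z\le(1+\varepsilon)\nu L+1.$$
Letting $\nu\to\infty$ proves (i).

(ii) The projection of $U^\perp$ onto $\mathcal N[k]$ is the orthogonal complement of $U_k$. By (4), it contains $\Gamma_k$ and has dimension at most $r=\lfloor(d+1-\delta)L\rfloor$. Extend scalars to a large enough field. There we can choose $r$ members of $U^\perp$ whose projections span all $K$ projected spaces, since each of these requirements holds outside the zero set of a nonzero polynomial.

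Let $\mathbf S$ be a uniformly random linear combination of these $r$ matrices, with the coefficients as the source key. Then $\mathbf S$ is admissible. Since $\dim\Gamma_k=(d-1)L$, the pair $(S_k,T_k)$ ranges over a space of dimension at most $(2-\delta)L$. ∎

### B. Linear Schemes: Proof of Theorem 2(a)

Let $L=d+1$. To each distinct closed neighborhood $\mathcal C$ assign a vector $\mathbf b_{\mathcal C}\in\mathbb F_q^{L}$, so that any $d+1$ or fewer of these vectors are independent. Vandermonde vectors over an extension field suffice. Put
$$U=\operatorname{span}\{\mathbf b_{\mathcal C}\otimes\mathbf 1_{\mathcal C}\}.$$

Suppose $\sum_{\mathcal C}\lambda_{\mathcal C}\mathbf b_{\mathcal C}\otimes\mathbf 1_{\mathcal C}\in U_k$. By regularity, each $\mathcal C\ne\mathcal N[k]$ contains a user $i\notin\mathcal N[k]$. Column $i$ vanishes and involves at most $d+1$ of the vectors, so $\lambda_{\mathcal C}=0$. Thus $U_k$ is spanned by $\mathbf b_{\mathcal N[k]}\otimes\mathbf 1_{\mathcal N[k]}$. Hence $U$ is $\frac1{d+1}$-feasible, and Lemma 1(ii) applies. ∎

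For the graph of Example 1, take $\mathbf b_1,\dots,\mathbf b_4\in\mathbb F_q^3$ with any three independent. The same argument shows that the matrices $\mathbf b_j\otimes\mathbf 1_{[8]\setminus\mathcal V_j}$ span a $\frac13$-feasible space. This gives the linear source key rate $20/3$.

### C. The Graph $\mathcal G_s$

Set
$$\ell=2s-1,\quad t=2\ell s,\quad m=2\ell t+1,\quad n=m\ell,\quad M=\binom mt\ell^t,\quad d=2M+n-1.$$
Then $d$ is even and $d=2^{O(s^2\log s)}$.

**Selections.** Let $\mathcal A$ be a set of $n$ indices, divided into $m$ *blocks* of size $\ell$. Each block has one index of *level* $0$ and two indices of each level $1,\dots,s-1$.

For $\alpha\in\mathcal A$, let $\mathbf g_\alpha\in\{0,1\}^{\mathcal A}$ be the indicator of the set consisting of $\alpha$ and the indices of the next level in its block, if there are any. These vectors form a unitriangular matrix, so they are a basis over every field.

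A *selection* is a $t$-subset $\tau\subseteq\mathcal A$ with at most one index in each block. There are $M$ selections. For each of them, $\mathbf v_\tau=\sum_{\alpha\in\tau}\mathbf g_\alpha$ is a $0/1$ vector.

**The core.** The core has three kinds of users and only the edges listed here.

- Each $\alpha\in\mathcal A$ has two *variable users* $\alpha^+$ and $\alpha^-$.
- A clique $\mathcal Q$ has two users for each selection $\tau$. For each $\alpha$, both are joined to $\alpha^+$ if $\mathbf v_\tau(\alpha)=1$, and to $\alpha^-$ otherwise.
- Two *hubs* are each joined to all $2m$ variable users of level $0$.

The core is connected, and the users of $\mathcal Q$ have degree $d$. Every other core user $w$ has an even degree $d_w\le d-4$ within the core.

**The pads.** Fix a connected $d$-regular graph of girth greater than $2s+1$. Such graphs exist for all degrees and girth bounds [14]. For each core user $w\notin\mathcal Q$, take $(d-d_w)/2\ge2$ new copies of this graph. In each copy, delete one edge and join both its ends to $w$. We call the copy a *pad*, the two ends its *ports*, and $w$ its *root*. The resulting graph $\mathcal G_s$ is connected and $d$-regular.

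Define
$$\mathbf f_\alpha=\mathbf e_{\alpha^+}-\mathbf e_{\alpha^-},\qquad \mathbf c_0=\mathbf 1_{\mathcal Q}+\sum_{\alpha}\mathbf e_{\alpha^-}.$$
The two users of a selection $\tau$ have the same closed neighborhood, whose indicator is
$$\mathbf c_\tau=\mathbf c_0+\sum_\alpha\mathbf v_\tau(\alpha)\,\mathbf f_\alpha.\tag{5}$$

Security at the hubs forces the $m$ level-$0$ differences $\mathbf S\mathbf f_\alpha$ to be jointly uniform. Short keys in $\mathcal Q$ call for every $\mathbf S\mathbf c_\tau$ to take few values. We now show that nonlinear masks can meet both demands.

### D. Nonlinear Keys: Proof of Theorem 1(a)

The first lemma lets us give short keys to all users outside $\mathcal Q$ without constraining the masks of the core. For a user $k$, let $\mathcal X_k$ be the union of the core and $\mathcal N[k]$, and let $\mathcal W_k=[K]\setminus(\mathcal Q\cup\{k\})$.

**Lemma 2.** *Let $L=s$. Over a large enough extension field there are subspaces $D_w\subseteq\widehat P_w$ of dimension $s-1$, one for each $w\notin\mathcal Q$, with the following property. For every $k$, any assignment of the columns in $\mathcal X_k$ extends to an $L\times K$ matrix orthogonal to $D_w$ for all $w\in\mathcal W_k$.*

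*Proof.* Fix $k$. We first construct a path with $s$ vertices starting at each $w\in\mathcal X_k\cap\mathcal W_k$.

- If $w$ is a core user, continue the path inside a pad rooted at $w$ that does not contain $k$.
- Otherwise $w$ is a neighbor of $k$ in a pad that contains $k$ or is rooted at $k$. Continue the edge $kw$ without backtracking through $s-1$ further vertices of that pad, none of them a port. This is possible because $d>4$.

Each path of the first kind has a pad to itself, and that pad is disjoint from $\mathcal N[k]$. A pad together with its root has no cycle of length at most $2s+1$. Hence the paths are disjoint, and every vertex after the first on a path lies outside $\mathcal X_k$ and has no neighbor on another path.

Let $\mathcal I\subseteq\mathcal W_k$, and restrict $\sum_{w\in\mathcal I}P_w$ to the coordinates outside $\mathcal X_k$. The restricted space contains $\mathbf e_w$ for each $w\in\mathcal I\setminus\mathcal X_k$.

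Now consider each path that starts in $\mathcal I$ but is not contained in $\mathcal I$. Let $x$ be its first vertex outside $\mathcal I$, and let $x'\in\mathcal I$ be the preceding vertex. The vector $\mathbf 1_{\mathcal N_{x'}}$ equals $1$ at $x$ and $0$ at the vertices chosen in this way on the other paths. All the chosen vertices lie outside $\mathcal I\cup\mathcal X_k$. So these vectors and the unit vectors above are independent after restriction.

At most $|\mathcal I|/s$ of the paths are contained in $\mathcal I$. The restricted space therefore has dimension at least
$$|\mathcal I\setminus\mathcal X_k|+|\mathcal I\cap\mathcal X_k|-|\mathcal I|/s=(1-1/s)|\mathcal I|.\tag{6}$$

Rado's theorem [15] states that a finite family of subspaces has linearly independent representatives if, for every $r$, any $r$ of its members span dimension at least $r$. Apply it to the family containing $s-1$ copies of the restriction of $\widehat P_w$ for each $w\in\mathcal W_k$. Its hypothesis follows from (6), multiplied by $L=s$. We can thus choose $s-1$ members of each $\widehat P_w$ so that all their restrictions are independent.

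For each $k$, this independence holds outside the zero set of a nonzero polynomial in the chosen members. Over a large field, one choice therefore works for all $k$. Let $D_w$ be the span of the members chosen in $\widehat P_w$. The orthogonality equations for $w\in\mathcal W_k$ have full row rank in the unknown columns outside $\mathcal X_k$, so they are always solvable. ∎

From now on $\mathbb F_q$ denotes this extension field, and $L=s$.

**Digit maps.** Put $\rho=\lceil(\log_2p)/s\rceil$. Represent $y\in\mathbb F_p$ by an integer in $[0,p)$, and write it as $y=\sum_{r=0}^{\rho-1}2^{sr}y_r$ with $0\le y_r<2^s$. For $0\le i\le s$ define
$$\phi_i(y)=(-1)^i\sum_{r=0}^{\rho-1}2^{sr}\lfloor y_r/2^i\rfloor \pmod p.$$
Then $\phi_0(y)=y$ and $\phi_s(y)=0$. Since $\lfloor y_r/2^i\rfloor-2\lfloor y_r/2^{i+1}\rfloor$ is a binary digit, for $i<s$ we have
$$\phi_i(y)+2\phi_{i+1}(y)=\sum_{r=0}^{\rho-1}2^{sr}a_r\quad\text{with all }a_r\in\{-1,0,1\}.\tag{7}$$
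Extend $\phi_i$ to $\mathbb F_q^L$ coordinatewise, in a fixed basis over $\mathbb F_p$.

**Secret key design.** Let $Y=(Y_1,\dots,Y_m)$ be i.i.d. uniform in $\mathbb F_q^L$. For an index $\alpha$ of level $i$ in block $j$, put $\xi_\alpha=\phi_i(Y_j)$. Given $Y$, draw $\mathbf S$ uniformly from the solutions of
$$\mathbf S\mathbf c_0=0,\qquad \mathbf S\mathbf f_\alpha=\xi_\alpha\quad(\alpha\in\mathcal A),\tag{8}$$
$$\mathbf S\perp D_w\quad(w\notin\mathcal Q).\tag{9}$$
The vectors $\mathbf c_0$ and $\mathbf f_\alpha$ are independent and supported on the core, so (8) can be solved there. Lemma 2, with any $k\in\mathcal Q$, extends such a solution to one that also satisfies (9). Thus $\mathbf S$ is well defined.

**Proof of admissibility.** Given $Y$, the array $S_{\mathcal N[k]}$ is uniform on the projection $\Lambda_k(Y)$ of the affine solution space. By Lemma 2, an array on $\mathcal N[k]$ lies in $\Lambda_k(Y)$ exactly when it extends to a solution of (8) on $\mathcal X_k$ and, if $k\notin\mathcal Q$, is orthogonal to $D_k$. Write $D_k^\perp$ for the orthogonal complement of $D_k$ among arrays on $\mathcal N[k]$. It contains $\Gamma_k$, because $D_k\subseteq\widehat P_k$.

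*Case 1: $k\in\mathcal Q$, with selection $\tau$.* The set $\mathcal N[k]$ consists of $\mathcal Q$ and one user from each pair $\alpha^\pm$. The equation for $\mathbf f_\alpha$ determines the mask of the other user in the pair. By (5), the remaining equation of (8) becomes
$$S_k+T_k=\sum_\alpha\mathbf v_\tau(\alpha)\,\xi_\alpha.\tag{10}$$
So $\Lambda_k(Y)$ is the set of all arrays satisfying (10), which is invariant under $\Gamma_k$.

*Case 2: $k$ is a variable user or lies in a pad.* Then $\mathcal N[k]$ contains at most one variable user, so any array on $\mathcal N[k]$ extends to satisfy all the equations for the $\mathbf f_\alpha$. To satisfy $\mathbf S\mathbf c_0=0$ as well, add a suitable common vector to both masks of a pair $\alpha^\pm$ outside $\mathcal N[k]$. Hence $\Lambda_k(Y)=D_k^\perp$.

*Case 3: $k$ is a hub.* The variable users in $\mathcal N[k]$ are exactly the level-$0$ pairs. Let $\alpha_j$ be the level-$0$ index of block $j$. The extension argument of Case 2 gives
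$$\Lambda_k(Y)=\{\gamma\in D_k^\perp:\ \gamma_{\alpha_j^+}-\gamma_{\alpha_j^-}=Y_j\text{ for all }j\in[m]\}.$$
These sets are nonempty for every $Y$, since (8)–(9) is always solvable. They are the fibers of a linear map, so they partition $D_k^\perp$ into parts of equal size. As $Y$ is uniform, $S_{\mathcal N[k]}$ is uniform on $D_k^\perp$.

Thus $\mathbf S$ is admissible.

**Key size.** For $k\notin\mathcal Q$, (9) imposes $s-1$ independent equations on the $2s$ symbols of $(S_k,T_k)$. This pair therefore takes at most $q^{(1+1/s)L}$ values, and $1/s\le\varepsilon_s$.

For $k\in\mathcal Q$, the right side of (10) is a sum of $t$ terms of the form $\phi_i(Y_j)+2\phi_{i+1}(Y_j)$, one for each index in $\tau$. By (7), each of its $\mathbb F_p$-coordinates equals $\sum_r2^{sr}a_r$ with integers $|a_r|\le t$. Each coordinate thus takes at most $(2t+1)^\rho$ values. So $(S_k,T_k)$ takes at most $q^{(1+\varepsilon)L}$ values, where
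$$\varepsilon=\frac{\rho\log_2(2t+1)}{\log_2p}\le\frac2s\log_2(9s^2)=\varepsilon_s.$$
Here we used $2t+1\le9s^2$, and $\rho\le2(\log_2p)/s$, which holds because $p\ge2^s$. Lemma 1(i) completes the proof. ∎

## VI. Converse

### A. The Structure of Linear Schemes

**Lemma 3.** *Every linear scheme yields a $\delta$-feasible subspace with $\delta=d+1-R_{Z_\Sigma}$. If $R_X=1$, this subspace is also $(2-R_Z)$-feasible.*

*Proof.* Write $X_i=\mathbf A_iW_i+\mathbf B_iZ_i(z)$, where $z$ is the value of the source key. Recovery at a neighbor of $i$ forces $\mathbf A_i$ to be injective. Choose a left inverse $\mathbf A_i^-$ and set $S_i(z)=\mathbf A_i^-\mathbf B_iZ_i(z)$. Let $C$ be the space of all matrices $\mathbf S(z)$, and let $U=C^\perp$. Then $U_k$ is the orthogonal complement of the projection $C_k$ of $C$ onto $\mathcal N[k]$.

Let $\gamma\in\Gamma_k$. The zero view occurs at user $k$ when all inputs are zero. By security it also occurs when $W_{\mathcal N_k}=-\gamma_{\mathcal N_k}$. So some $z$ has $Z_k(z)=0$ and $\mathbf B_iZ_i(z)=\mathbf A_i\gamma_i$ for all $i\in\mathcal N_k$. For this $z$ we have $S_{\mathcal N[k]}(z)=\gamma$. Hence $\Gamma_k\subseteq C_k$, which means $U_k\subseteq\widehat P_k$. Moreover,
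$$\dim U_k=(d+1)L-\dim C_k\ge(d+1)L-L_{Z_\Sigma}.$$

Now let $R_X=1$, so that every $\mathbf A_i$ is invertible. Suppose $Z_k(z)=0$. Then $S_k(z)=0$, and the inputs $W_i=-S_i(z)$ give user $k$ the zero view. Recovery forces $T_k(z)=0$. Thus $(S_k,T_k)$ is a linear function of $Z_k$. It follows that $\dim C_k\le L_Z+(d-1)L$ and $\dim U_k\ge2L-L_Z$. ∎

**The bound for Example 1.** Let $U$ be $\delta$-feasible, and choose a user $k_j$ in each pair $\mathcal V_j$. We claim that $U_{k_1},\dots,U_{k_4}$ are independent. Suppose $\sum_j\mathbf u_j=0$ with
$$\mathbf u_j=\mathbf a_j\otimes\mathbf e_{k_j}+\mathbf b_j\otimes\mathbf 1_{[8]\setminus\mathcal V_j}\in U_{k_j}.$$
The two columns in $\mathcal V_j$ give $\sum_{i\ne j}\mathbf b_i=0$ and $\mathbf a_j=0$. So all the $\mathbf b_j$ equal one vector $\mathbf b$. Then
$$\mathbf u_1-\mathbf u_2=\mathbf b\otimes(\mathbf 1_{\mathcal V_2}-\mathbf 1_{\mathcal V_1})\in U_{k_4}\subseteq\widehat P_{k_4}.$$
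The columns of this matrix must agree on $\mathcal V_1\cup\mathcal V_2\cup\mathcal V_3$, and they vanish on $\mathcal V_3$. Hence $\mathbf b=0$, which proves the claim.

Only one user lies outside $\mathcal N[k_4]$. Therefore
$$3\delta L+\dim U_{k_4}\le\dim U\le L+\dim U_{k_4}.$$
So $\delta\le1/3$, and by Lemma 3 every linear scheme has $R_{Z_\Sigma}\ge20/3$.

### B. Proof of Theorem 1(b)

By Lemma 3, it suffices to show that every $\delta$-feasible space $U$ on $\mathcal G_s$ has $\delta\le2^{-s}$.

Let $k,k'$ be the two users of a selection $\tau$. Then $U_k=U_{k'}$ and $P_k\cap P_{k'}=\operatorname{span}\{\mathbf c_\tau\}$. Hence $U_k=B_\tau\otimes\mathbf c_\tau$ for a subspace $B_\tau\subseteq\mathbb F_q^L$ with $\dim B_\tau\ge\delta L$.

Let $E$ be the span of $\mathbf c_0$ and all the $\mathbf f_\alpha$. Let $F\subseteq E$ be the span of the $\mathbf f_\alpha$ of level $0$. Then $\dim(E/F)=n+1-m$. Vectors in $F$ are supported on the neighbors of a hub $h$, and they vanish on the ports adjacent to $h$. So $F\cap P_h=0$, and (4) gives
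$$U\cap\widehat F=0.\tag{11}$$

Write $\bar{\mathbf c}_\tau$ for the image of $\mathbf c_\tau$ in $E/F$. We claim that the following linear map is injective:
$$\bigoplus_\tau B_\tau\longrightarrow\mathbb F_q^L\otimes(E/F)^{\otimes t},\qquad(\mathbf b_\tau)_\tau\longmapsto\sum_\tau\mathbf b_\tau\otimes\bar{\mathbf c}_\tau^{\otimes t}.\tag{12}$$
Let $(\mathbf b_\tau)_\tau$ lie in its kernel. We prove by induction on $i=0,\dots,t$ that
$$\sum_\tau\mathbf b_\tau\otimes\mathbf c_\tau^{\otimes i}\otimes\bar{\mathbf c}_\tau^{\otimes(t-i)}=0.\tag{13}$$
The case $i=0$ is the assumption. Suppose (13) holds for some $i<t$. Let $\mu$ be any linear functional on $E^{\otimes i}\otimes(E/F)^{\otimes(t-i-1)}$, and put
$$\mu_\tau=\mu\big(\mathbf c_\tau^{\otimes i}\otimes\bar{\mathbf c}_\tau^{\otimes(t-i-1)}\big).$$
Apply $\mu$ to (13), leaving $\mathbf b_\tau$ and the first barred factor untouched. This gives $\sum_\tau\mu_\tau\mathbf b_\tau\otimes\bar{\mathbf c}_\tau=0$. So $\sum_\tau\mu_\tau\mathbf b_\tau\otimes\mathbf c_\tau$ lies in $\widehat F$. It also lies in $U$, and therefore vanishes by (11). Since $\mu$ was arbitrary, (13) holds for $i+1$.

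The vector $\mathbf c_0$ and the vectors $\tilde{\mathbf g}_\alpha=\sum_{\alpha'}\mathbf g_\alpha(\alpha')\mathbf f_{\alpha'}$ form a basis of $E$, and $\mathbf c_\tau=\mathbf c_0+\sum_{\alpha\in\tau}\tilde{\mathbf g}_\alpha$. Let $\chi_\alpha$ be the coordinate functional of $\tilde{\mathbf g}_\alpha$ in this basis. The functional $\bigotimes_{\alpha\in\tau}\chi_\alpha$ equals $1$ on $\mathbf c_\tau^{\otimes t}$, and equals $0$ on $\mathbf c_{\tau'}^{\otimes t}$ for every other selection $\tau'$. Applying it to (13) with $i=t$ gives $\mathbf b_\tau=0$. This proves that (12) is injective.

In any basis of $E/F$, an entry of $\bar{\mathbf c}_\tau^{\otimes t}$ depends only on the multiset of its $t$ indices. There are $\binom{n-m+t}{t}$ such multisets. Comparing dimensions in (12) gives $M\delta L\le L\binom{n-m+t}{t}$, that is,
$$\delta\le\prod_{i=0}^{t-1}\frac{m(\ell-1)+t-i}{(m-i)\ell}.$$
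For $0\le i<t$ we have $(t-i)+i(\ell-\frac12)\le t\ell\le m/2$. Equivalently, the numerator of the $i$th factor is at most $(m-i)(\ell-\frac12)$. Hence
$$\delta\le\Big(1-\frac1{2\ell}\Big)^{t}\le\exp(-s)\le2^{-s}.\qquad∎$$

### C. Proof of Theorem 2(b)

Label the cycle $1,\dots,d$, with indices taken modulo $d$. Label the triangle by $h=d+1$ and $\mathcal O=\{d+2,d+3\}$. In $\mathcal J_d$, each triangle user has neighbor set $[d]$. A user $j\in[d]$ is adjacent to all other users except $j-1$ and $j+1$.

Entropies are measured in units of $L$ symbols. Put $Z=Z_{[K]}$, so that $H(Z)\le R_{Z_\Sigma}$. Given $Z$, the variables $X_i$ and $W_i$ determine each other, by recovery at a neighbor of $i$. Define
$$\beta=I(Z;X_{\mathcal O})=H(X_{\mathcal O})-2,\qquad \eta=\max_{j\in[d]}H(\Sigma_j\mid X_{\mathcal N[j]},W_j).$$
Note that $0\le\beta\le2R_X-2$.

*1) A lower bound on $\eta$.* Let $W_+=W_{d+2}+W_{d+3}$ and
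$$V=(Z_h,W_h,X_{[d]},X_{\mathcal O},W_+).$$
Security at $h$ gives $I(W_{[d]};Z_h,W_h,X_{[d]})\le1$. Since $W_{[d+1]}$ is independent of $(Z,W_{\mathcal O})$,
$$\begin{aligned}
I(W_{[d]};X_{\mathcal O},W_+\mid Z_h,W_h,X_{[d]})&\le I(Z,W_{[d+1]};X_{\mathcal O},W_+)\\
&=I(Z;X_{\mathcal O},W_+)\le\beta+1.
\end{aligned}$$
Hence $H(W_{[d]}\mid V)\ge d-2-\beta$.

On the other hand, $V$ determines all messages, the sum $\Sigma_h$, and the sum of all $K$ inputs. This last sum equals $\Sigma_j+W_{j-1}+W_j+W_{j+1}$ for every $j\in[d]$. Therefore
$$H(W_{j+1}\mid V,W_{j-1},W_j)\le\eta.$$
Reveal $W_1$ and $W_2$, apply this bound for $j=2,\dots,d-2$, and obtain $W_d$ from $\Sigma_h$. The chain rule gives $H(W_{[d]}\mid V)\le2+(d-3)\eta$. Combining the two estimates,
$$(d-3)\eta\ge d-4-\beta.\tag{14}$$

*2) The source key rate.* Fix $j\in[d]$ attaining the maximum in the definition of $\eta$. Since $d\ge4$, user $j$ has a neighbor $i\in[d]$. This neighbor observes $(X_j,X_{\mathcal O})$, and $W_j$ is independent of $\Sigma_i$. By security at $i$, the input $W_j$ is independent of $(X_j,X_{\mathcal O})$. Thus
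$$H(X_j\mid W_j,X_{\mathcal O})=H(X_j\mid X_{\mathcal O})\ge H(X_j\mid Z,W_{\mathcal O})=1.\tag{15}$$
Since $\mathcal O\subseteq\mathcal N_j$,
$$\begin{aligned}
H(X_{\mathcal N[j]}\mid W_j)&=H(X_{\mathcal N[j]}\mid W_j,Z)+I(Z;X_{\mathcal N[j]}\mid W_j)\\
&\ge d+I(Z;X_{\mathcal O}\mid W_j)+I(Z;X_j\mid W_j,X_{\mathcal O})\\
&\ge d+\beta+1.
\end{aligned}$$
The last step uses (15) and the fact that $(Z,W_j)$ determines $X_j$.

By security at $j$, the messages $X_{\mathcal N[j]}$ are independent of $W_{\mathcal N_j}$ given $(\Sigma_j,W_j)$. So
$$\begin{aligned}
H(X_{\mathcal N[j]}\mid W_j)&=I(\Sigma_j;X_{\mathcal N[j]}\mid W_j)+H(X_{\mathcal N[j]}\mid W_{\mathcal N[j]})\\
&\le1-\eta+R_{Z_\Sigma}.
\end{aligned}$$
Therefore $R_{Z_\Sigma}\ge d+\beta+\eta$. With (14),
$$R_{Z_\Sigma}\ge d+\frac{(d-4)(1+\beta)}{d-3}\ge d+1-\frac1{d-3}.$$

*3) The individual key rate.* By (1) and (15),
$$\eta\le H(Z_j\mid X_j,W_j)=H(Z_j)-H(X_j\mid W_j)\le R_Z-1.$$
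Substituting this and $\beta\le2R_X-2$ into (14) gives $R_Z\ge2-\frac{2R_X-1}{d-3}$. ∎

## VII. Conclusion

On a $d$-regular graph, the optimal source key rate of TSA lies in $[d,d+1)$, and its worst-case value is $d+1-1/d+O(1/d^2)$. On suitable graphs of large degree, over fields of large characteristic, nonlinear keys come arbitrarily close to the bottom of this interval while all linear schemes stay near the top. A description of the rate region for general regular graphs must therefore go beyond linear key designs.

Three questions remain open:

- Is $6+\log_32$ the optimal source key rate in Example 1?
- Can the loss from linearity approach one symbol over a fixed field?
- Is there a regular graph on which $(1,1,d)$ itself is attained only by nonlinear schemes?

## References

[1] K. Bonawitz et al., "Practical secure aggregation for privacy-preserving machine learning," *Proc. ACM CCS*, 2017.

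[2] Y. Zhao and H. Sun, "Secure summation: Capacity region, groupwise key, and feasibility," *IEEE Trans. Inf. Theory*, vol. 70, no. 2, 2024.

[3] X. Zhang, Z. Li, S. Li, K. Wan, D. W. K. Ng, and G. Caire, "Information-theoretic secure aggregation in decentralized networks," arXiv:2601.17970, 2026.

[4] X. Zhang, Z. Li, H. Yu, K. Wan, H. Sun, M. Ji, and G. Caire, "Information-theoretic secure aggregation over regular graphs," arXiv:2601.19183, 2026.

[5] X. Zhang, H. Yu, Z. Li, Y. Zhao, and G. Caire, "Optimal communication rate of secure aggregation over ring networks with pairwise keys," arXiv:2605.01849, 2026.

[6] R. Dougherty, C. Freiling, and K. Zeger, "Insufficiency of linear coding in network information flow," *IEEE Trans. Inf. Theory*, vol. 51, no. 8, 2005.

[7] E. Lubetzky and U. Stav, "Nonlinear index coding outperforming the linear optimum," *IEEE Trans. Inf. Theory*, vol. 55, no. 8, 2009.

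[8] H. Sun, "Capacity meets the four subspace problem: Distributed linear computation and the cross-ratio," arXiv:2610.42023, 2026.

[9] N. H. Katz and T. Tao, "Bounds on arithmetic projections, and applications to the Kakeya conjecture," *Math. Res. Lett.*, vol. 6, 1999.

[10] B. Green and I. Z. Ruzsa, "On the arithmetic Kakeya conjecture of Katz and Tao," *Period. Math. Hungar.*, vol. 78, 2019.

[11] T. Tao, "Sum-difference exponents for boundedly many slopes, and rational complexity," arXiv:2511.15135, 2025.

[12] Z. Dvir, "On the size of Kakeya sets in finite fields," *J. Amer. Math. Soc.*, vol. 22, 2009.

[13] D. Koller and N. Megiddo, "Constructing small sample spaces satisfying given constraints," *SIAM J. Discrete Math.*, vol. 7, no. 2, 1994.

[14] P. Erdős and H. Sachs, "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl," *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe*, vol. 12, 1963.

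[15] R. Rado, "A theorem on independence relations," *Quart. J. Math.*, vol. 13, 1942.
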